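# The Limits of Unchangeability for Single-Fit Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted model is unchangeable if it stays exactly the same when one observation is added to the data. Kim, O'Hagan and Ročková studied this property for a random test point. They proposed using it for every possible test point, so that full conformal prediction would need only one fit. We show how far this strengthening can go for symmetric, possibly randomized, fitting rules.

Suppose that the responses take $N$ possible values and that the fit must lie within their observed range. At every sample size $n$, the worst-case probability that some test point changes the fit is at least $(1-o(1))\log^*N/(n+\log^*N)$ as $N\to\infty$. A randomized rule matches this up to a factor $O((\log\log^*N)^2)$. For real responses the worst-case probability is one, although a random test point changes the midrange with probability at most $2/(n+1)$. A similar lower bound holds for trees that must react to a change point with a bounded number of splits.

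For general tasks with countable data or model spaces, we show that the property is equivalent to differential privacy, up to a logarithmic factor in sample size and a loss in confidence. In particular, it is attainable for dyadic trees with bounded responses at fixed accuracy. For realizable binary classification on a countable domain, it is attainable exactly when the Littlestone dimension is finite. We do not claim that our constructions are computationally efficient.

## 1 Introduction

Users of predictive models often have only a small labeled dataset, which must serve both to adapt a model and to quantify its uncertainty. Split-conformal prediction divides the data between these jobs. Full conformal prediction uses all of the data for both, but refits the model for every hypothetical test point [1]. Considerable effort has gone into avoiding these refits, for example by discretizing the response [2] or by enclosing the prediction set with a stability bound [3].

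Kim, O'Hagan and Ročková [4] suggest a more direct route, which is to design the model so that refitting changes nothing. Their Conformal Tree uses dyadic splits and a range-based criterion. Their Lemma 1 states that a random test point alters the partition with probability about $2/m$, where $m$ is the minimum leaf size. Their Section 2.2.1 goes further. It places the midrange of the responses in each leaf and asserts that, with the same probability, the fit is unchanged by *any* point $(x,y)$. The full conformal band would then come from a single fit.

The second statement moves a quantifier inside the probability. The midrange does not satisfy it, since any response outside the observed range moves the midrange. We ask whether a better rule could.

Our first result is a lower bound for all symmetric rules (Theorem 3.1). For real responses, no fitted value within the observed range has a nontrivial distribution-free guarantee of this kind. On a grid of $N$ values, the best possible change probability $\delta^*(n,N)$ satisfies
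$$
(1-o(1))\frac{L}{n+L}\ \le\ \delta^*(n,N)\ \le\ C\,\frac{L\log^2(2L)}{n},\qquad L=\log^*N. \tag{1.1}
$$
Here $C$ is absolute, and $o(1)$ refers to $N\to\infty$, uniformly in $n$. The lower bound also covers freely placed splits.

Our second result identifies what can be fitted in this way. A differentially private algorithm using $k$ observations yields a rule that some test point changes with probability $O(k/n)$ (Theorem 3.2). This needs a countability assumption, a constant privacy level and a privacy slack below $1/(2k)$. Conversely, a rule that is accurate and unchanged by all test points, with constant probability, yields a private algorithm with logarithmic overhead (Theorem 3.3).

Privacy has been used as a sufficient condition for reusing data in conformal prediction [5, 6]. Those works control coverage, whereas we ask for equality of the fits and also prove necessity. Papamichalis et al. [7] study exact agreement of conformal thresholds across independent samples. That requirement, called replicability, is equivalent to privacy only up to a quadratic loss in sample size [8]. Propose-test-release turns an unchanged output into a private one [9], but needs stability under many modifications. We assume stability under one.

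The closest lower bounds concern private interior points and thresholds. Bun et al. [10] and Alon et al. [11] showed that these need $\Omega(\log^*N)$ observations, and we borrow the Ramsey coloring of [11]. Recent work obtains this bound under weaker privacy [12], and under a condition on deleting one observation [13, Lemma 8]. These results bound the sample size, so they are silent once $n\gg\log^*N$. Our bound holds for every $n$, with an explicit constant and for any positive success probability. The additional ingredient is a counting inequality. It extends an injection used by Mirzakhani and Vondrák [14] for Sperner labelings.

Section 2 gives the definitions and our construction. Section 3 states the main results, Section 4 applies them to particular models, and Section 5 discusses limitations. The main proofs are in Appendix A.

**Notations.** A dataset is a finite multiset in a space $\mathcal Z$. We write $D+z$ and $D-z$ for adding and removing one observation. Subsets of a dataset are counted by index, so ties are allowed. A *rule* $T$ maps datasets of sizes $n$ and $n+1$ to fits. It may use a random seed, which is independent of the data and shared by all fits. Rules and the events defined from them are assumed measurable. We set $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{j+1}(x)=2^{\mathrm{twr}_j(x)}$. Finally, $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most one.

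## 2 Uniform Unchangeability

### 2.1 Full Conformal Bands from One Fit

**Definition 2.1.** For a given seed, a dataset $D$ of size $n$ is *stable* if $T(D+z)=T(D)$ for every $z\in\mathcal Z$. The *uniform change probability* is
$$
\Delta_n(T,P)=\mathbb P\{D\text{ is not stable}\},
$$
where the probability is over the seed and $n$ i.i.d. observations from $P$.

Suppose that the fit is a regression function $\hat\mu=T(D)$. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest in-sample absolute residual, or $\infty$ if this index exceeds $n$. When $D$ is stable, every refit equals $\hat\mu$. The full conformal set at every $x$ is then
$$
[\hat\mu(x)-\hat q,\ \hat\mu(x)+\hat q]. \tag{2.1}
$$
This is the reduction proposed in [4].

Our converse results rest on one consequence of the definition. If $|E|=n-1$ and both $E+z$ and $E+z'$ are stable, then
$$
T(E+z)=T(E+z+z')=T(E+z'). \tag{2.2}
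$$
Thus the fit on a stable dataset is determined by any $n-1$ of its observations.

### 2.2 Unchangeable Fits from Private Algorithms

**Definition 2.2** (see [9, 11]). A randomized algorithm $A$ is *$(\varepsilon,\tau)$-private* if
$$
\mathbb P\{A(E)\in B\}\le e^\varepsilon\,\mathbb P\{A(E')\in B\}+\tau
$$
for every event $B$ and all inputs $E,E'$ that differ in one observation.

We may assume that $A$ is symmetric, by permuting its input at random. Suppose that $A(E)$ has a density $p_E$ with respect to a probability measure $\nu$ not depending on $E$. Such a $\nu$ exists whenever $\mathcal Z$ or the set of fits is countable.

Privacy allows each test point to move mass $\tau$ to a new fit, and there may be infinitely many test points. Algorithm 1 avoids a union bound over them by keeping only the mass that survives every single deletion.

> **Algorithm 1: Uniformly Unchangeable Fit**
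>
> **Require:** an algorithm $A$ on $k$ observations, and a dataset $D$ with $|D|\ge k+1$.
>
> 1. For each subset $F$ of size $k+1$, set $g_F(t)=\min_{z\in F}p_{F-z}(t)$.
> 2. Set $w_D(t)=\sum_{F\subseteq D,\ |F|=k+1}g_F(t)$.
> 3. Let the seed be a Poisson process of points $(t,u,s)$, with $u,s>0$ and intensity $\nu(dt)\,du\,ds$.
> 4. Among the points with $u\le w_D(t)$, take the one with smallest $s$ and return its $t$.

The last two steps are the standard device of correlated sampling [8, 15].

## 3 Theoretical Limits

We begin with the counting inequality. It says that a rule must often be changeable if its fit points to a component of the data and rarely points to that component when it is absent.

**Lemma 1.** *Let $k\ge2$, and let $Q_1,\dots,Q_k$ be probability measures on $\mathcal Z$, not necessarily distinct. Draw $w$ uniformly from the probability simplex. Then draw $D$ as $n$ i.i.d. observations from $P_w=\sum_jw_jQ_j$. Let $\pi$ be the law of $T(D)$, and let $\pi_r$ be the law obtained in the same way with $Q_r$ left out. For every measurable map $\lambda$ from fits to $\{0,1,\dots,k\}$,*
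$$
\mathbb E_w\,\Delta_n(T,P_w)\ \ge\ \frac{k-1}{n+k-1}\Big(\pi(\lambda\ne0)-\sum_{r=1}^k\pi_r(\lambda=r)\Big).
$$

The proof is in Section A.2. We apply the lemma to the two ingredients of a tree.

**(a) Jump coefficients.** Let $\mathcal P$ consist of the laws under which $X$ equals a fixed $x_0$ and $Y$ has finite support in a set $\mathcal G\subseteq\mathbb R$. Under each such law, we require the fitted value at $x_0$ to lie in the convex hull of the support of $Y$ with probability at least $1-\beta$. In this setting, put $K=1$.

**(b) Splits.** Fix two score distributions $F_0,F_1$. Let $\mathcal P$ consist of the laws of $(X,S)$ under which $X$ has finite support in $\mathcal G$ and, for some $\theta$, the score follows $F_0$ given $X\le\theta$ and $F_1$ given $X>\theta$. The fit has at most $K$ split points. Whenever $P(X\le\theta)\in[1/4,3/4]$, we require some split to lie in the convex hull of the support of $X$ with probability at least $1-\beta$.

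Both requirements are weak. A tree with no split in that hull puts the whole population in one group.

**Theorem 3.1.** *Let $k\ge2$ be even, let $q=(Kk^2+1)^k$, and suppose that*
$$
|\mathcal G|\ge\mathrm{twr}_k\big(3(2k+1)\,q\log_2q\big).
$$
*For every $n\ge1$, every rule satisfying (a) or (b) has*
$$
\sup_{P\in\mathcal P}\Delta_n(T,P)\ \ge\ \Big(1-\beta-\frac5k\Big)\frac{k-1}{n+k-1}.
$$
*If $K$ is fixed and $|\mathcal G|=N\to\infty$, one can take $k=(1-o(1))\log^*N$. If $\mathcal G$ is infinite, the supremum is at least $1-\beta$.*

The proof is in Section A.3. There is no such obstruction for a random test point. The midrange of the responses in (a), or of the covariates in (b), changes only if the new value is a strict extreme. This has probability at most $2/(n+1)$ on every $\mathcal G$.

The next theorem gives the positive direction.

**Theorem 3.2.** *Let $A$ be $(\varepsilon,\tau)$-private on $k$ observations, with densities as in Section 2.2. Suppose that $\rho=e^{-\varepsilon}(1-k\tau)>0$, and let $T$ be Algorithm 1. For every dataset $D$ of size $n\ge k+1$,*
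$$
\mathbb P\{D\text{ is not stable}\}\le\frac{k+1}{\rho\,(n+1)}.
$$
*Moreover, under i.i.d. sampling from any $P$, every set $B$ of fits satisfies $\mathbb P\{T\in B\}\le\rho^{-1}\,\mathbb P\{A\in B\}$.*

The proof is in Section A.4. Taking $B$ to be the set of inaccurate fits shows that $T$ inherits the accuracy of $A$.

**Remark 1.** The proof gives a certificate of stability that depends only on $D$ and the seed, and whose failure probability obeys the same bound. Return (2.1) when the certificate holds, and the whole line otherwise. This set contains the full conformal set, so its coverage is at least $1-\alpha$ with no correction term.

For the converse, fix $\varepsilon\in(0,1]$, $\tau\in(0,1/e]$ and $\xi\in(0,1)$, and write
$$
R=\lceil\varepsilon^{-1}\log(1/\tau)\rceil,\qquad M(k)=k-1+\lceil kR/\xi\rceil .
$$
Let $P^{(k)}$ be the random distribution that puts weights, drawn uniformly from the simplex, on $k$ i.i.d. observations from $P$. This is the Bayesian bootstrap.

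**Theorem 3.3.** *Let $T$ be any rule at sample size $n$.*

*(i) There is an $(\varepsilon,\tau)$-private algorithm $A$ on $M(n)$ observations such that, for all $P$ and $B$,*
$$
\mathbb P\{A\in B\}\ge\mathbb P\{D\text{ is stable and }T(D)\in B\}-2\xi .
$$

*(ii) Suppose that $\Delta_n(T,Q)\le\delta$ for every finitely supported $Q$. For each $k\ge2$, there is an $(\varepsilon,\tau)$-private algorithm $A$ on $M(k)$ observations such that, for all $P$ and $B$,*
$$
\mathbb P\{A\in B\}\ge\mathbb P\{T(D^*)\in B\}-\delta\,\frac{n+k-1}{k-1}-2\xi ,
$$
*where $D^*$ consists of $n$ draws from $P^{(k)}$.*

The proof is in Section A.5.

**Remark 2.** Part (ii) is a converse to the rate $k/n$ in Theorem 3.2. Suppose that $T$ returns members of a class $\mathcal F$. Suppose also that, under every finitely supported law, its excess risk is at most $a$ with probability at least $1-\beta$. Let $k_0\ge2$ be such that, for all $P$ and $k\ge k_0$, the risks under $P^{(k)}$ and $P$ differ by at most $a$ throughout $\mathcal F$ with probability at least $1-\beta$.

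Choose $k=\max\{k_0,1+\lceil n\delta/\xi\rceil\}$. Part (ii) then gives a private learner with excess risk at most $3a$, with probability at least $1-2\beta-\delta-3\xi$. It uses
$$
O\big((k_0+n\delta)\log(1/\tau)/(\varepsilon\xi^2)\big)
$$
observations. A lower bound on private sample size is therefore a lower bound on $k_0+n\delta$, up to the logarithm.

## 4 Consequences for Calibration Models

### 4.1 Jump Coefficients

Let $\mathcal Z=\mathcal G$ be a set of $N\ge2$ real numbers. Define $\delta^*(n,N)$ as the infimum of $\sup_P\Delta_n(T,P)$ over rules with $T(D)\in[\min D,\max D]$ almost surely.

**Corollary 4.1.** *The bounds (1.1) hold. For infinite $\mathcal G$, the corresponding minimax value is one for every $n$.*

*Proof.* The lower bounds are Theorem 3.1 in setting (a) with $\beta=0$.

For the upper bound we use the interior point algorithm of Cohen et al. [16, Section 3]. For $\tau\le1/10$, it is $(1,\tau)$-private and uses $k=O(L\log^2(L/\tau))$ observations. On every input, it returns a value in the range of that input with probability at least $9/10$.

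Take $\tau=c/L^2$ for a small absolute constant $c$. Then $k\tau\le1/2$ and $k=O(L\log^2(2L))$. In Algorithm 1, set $g_F(t)$ to zero outside $[\min F,\max F]$. This removes mass at most $1/10$ from $g_F$ and forces the output into the range of $D$. The proof of Theorem 3.2 uses only that $g_F\le p_{F-z}$ and $\int g_F\ge\rho$. It therefore applies with $\rho=1/(2e)-1/10>0$. For $n\le k$ the upper bound is trivial. ∎

**Remark 3.** The constant in Lemma 1 is exact. Let $\mathcal Z=\{1,\dots,k\}$, and require the fit to be an observed value, as for a class label in a leaf. Taking point masses for the $Q_j$ and the identity for $\lambda$ gives the lower bound $(k-1)/(n+k-1)$.

For a matching rule, let $c_j$ be the count of $j$, and let the seed consist of independent standard exponentials $e_j$. Return the minimizer of $e_j/c_j$, as in the rounding scheme of [15]. The dataset is stable with output $r$ exactly when $e_r/c_r<e_j/(c_j+1)$ for all $j\ne r$, up to null events. This has probability $c_r/(n+k-1)$, and these probabilities sum to $n/(n+k-1)$.

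### 4.2 Dyadic Trees

Bounded responses, a fixed tolerance and dyadic splits together remove the obstruction.

**Corollary 4.2.** *Let $X\in[0,1]^d$, $Y\in[0,1]$ and $a,\beta\in(0,1/2)$. For an absolute constant $C$, put*
$$
n_0=Ca^{-2}\big(K\log(d/a)+\log(1/\beta)\big).
$$
*For $n\ge n_0$, there is a rule returning dyadic trees with at most $K$ leaves such that $\Delta_n(T,P)\le n_0/n$ for all $P$. With probability at least $1-\beta$, its mean absolute error is within $a$ of that of the best such tree.*

*Proof.* Round the jump coefficients to a grid of mesh $a/2$. The resulting finite class has logarithmic size $O(K\log(d/a))$. Draw a tree from it with probability proportional to $\exp(-\frac12\sum_{i\le k}|Y_i-\mu(X_i)|)$.

This is the $(1,0)$-private learner of [17]. By its utility bound and Hoeffding's inequality, $k=O(a^{-2}(K\log(d/a)+\log(1/\beta)))$ observations give excess risk at most $a/2$ within the finite class, with probability at least $1-\beta/e$. Apply Theorem 3.2 with $\rho=1/e$. ∎

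For fixed $a$, $\beta$ and $d$, the change probability is of the order of the reciprocal of $n/K$, the average leaf size. This recovers the order sought in [4], with a different algorithm.

### 4.3 Beyond Trees

The conclusion of [4] raises the extension to other model classes. For realizable binary classification, the answer is given by the Littlestone dimension, the largest depth of a complete mistake tree shattered by the class [11].

**Corollary 4.3.** *Let $\mathcal H$ be a class of binary functions on a countable set, and allow the fit to be any binary function.*

*(i) Suppose that $\mathcal H$ has finite Littlestone dimension, and fix $a,\beta\in(0,1/2)$. There is a constant $C=C(\mathcal H,a,\beta)$ such that, for all $n\ge C$, some rule has $\Delta_n\le C/n$ and has error at most $a$ with probability at least $1-\beta$, under every realizable law.*

*(ii) Suppose that the dimension is infinite. For every $n$ and every rule, there is a realizable law under which the probability of being stable and having error at most $1/16$ is below $0.95$.*

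*Proof.* For (i), Bun, Livni and Moran [18] give a $(1,\tau)$-private learner with error $a$ and failure probability $\beta/(2e)$. It uses $k=O_{\mathcal H,a,\beta}(\log(1/\tau))$ observations. Choose $\tau$ so that $k\tau\le1/2$ and apply Theorem 3.2.

For (ii), suppose otherwise, and apply Theorem 3.3(i) with $\varepsilon=0.1$ and $\xi=0.005$. The resulting learner has error at most $1/16$ with probability at least $15/16$, and uses $M=O(n\log(1/\tau))$ observations. As $\tau\to0$, we have $\tau M^2\log M\to0$. By [11, Corollary 2], such a learner with $\tau M^2\log M$ sufficiently small exists only if the Littlestone dimension is finite. ∎

## 5 Concluding Remarks

Unchangeability for every test point is a much stronger requirement than unchangeability for a random one. It rules out distribution-free fits within the range of real responses, and in general it is about as demanding as privacy.

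Three limitations remain. First, the two sides of (1.1) differ by a factor of order $\log^2L$, which we have not removed. Since $L$ is small at any machine precision, the practical message for finite grids is positive. Second, Algorithm 1 sums over subsets and is not efficient in general. Third, our lower bounds concern fits that stay exactly the same. They do not exclude other ways of computing full conformal sets, and setting (b) lets the test covariate vary as well as its score.

## References

1. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
2. W. Chen, K.-J. Chun and R. F. Barber. Discretized conformal prediction for efficient distribution-free inference. *Stat*, 2018.
3. E. Ndiaye. Stable conformal prediction sets. ICML, 2022.
4. J. Kim, S. O'Hagan and V. Ročková. Adaptive uncertainty quantification for generative AI. arXiv:2408.08990.
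5. Y. H. Cho and J. Awan. Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522.
6. J. Wu et al. Differentially private conformal prediction. arXiv:2604.14621.
7. M. Papamichalis, R. Ruane and T. Papamichalis. Replicable conformal prediction. arXiv:2608.23638.
8. M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023.
9. C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
10. M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
11. N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019. arXiv:1806.00949.
12. P. Dharangutte and A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.
13. The sample complexity of private PAC learning. arXiv:2612.50950.
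14. M. Mirzakhani and J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. SODA, 2015.
15. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
16. E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023. arXiv:2211.06387.
17. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
18. M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.
19. P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society*, 1952.
20. J. Fang, W. Dong and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.

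## A Proofs of Theorems

### A.1 Technical Lemmata

We use the following form of Ramsey's theorem [19], as stated in [11].

**Lemma 2.** *Let $s>k\ge2$ and $q\ge2$. Color the $k$-subsets of a set with $q$ colors. If the set has at least $\mathrm{twr}_k(3sq\log_2q)$ elements, then it has $s$ elements all of whose $k$-subsets share a color.*

The next lemma turns a deletion condition into privacy. A related condition appears in [13], and minimizing over deletions is the idea behind the shifted inverse mechanism [20]. We prove the form we need and claim no priority for it. Maxima and minima of finitely many measures are taken pointwise on densities, and do not depend on the dominating measure.

**Lemma 3.** *Let $g_F$ be a sub-probability measure on fits for each dataset $F$ of size $k\ge1$. Suppose that, for each $E$ of size $k-1$, the maximum of $g_{E+z}$ over any finite set of points $z$ has mass at most one. Then some $(\varepsilon,\tau)$-private algorithm $A$ on $M=M(k)$ observations satisfies, for all $P$ and $B$,*
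$$
\mathbb P\{A\in B\}\ge\mathbb E_{F\sim P^k}\,g_F(B)-2\xi .
$$

*Proof.* Let $D$ have size $M$, and let $I$ be a set of indices. Define
$$
h_{D,I}=\binom Mk^{-1}\sum_{F\subseteq D\setminus I,\ |F|=k}g_F,\qquad h_D^{(r)}=\min_{|I|\le r}h_{D,I},
$$
$$
v_D=\binom Mk^{-1}\sum_{E\subseteq D,\ |E|=k-1}\ \max_{z\in D\setminus E}g_{E+z}.
$$
The mass of $h_D^{(0)}$ is at most one. The mass of $v_D$ is at most $k/(M-k+1)\le\xi/R$.

Let $D'$ differ from $D$ only at index $i$. For all $r\ge0$,
$$
h_D^{(r)}-v_D\ \le\ h_D^{(r+1)}\ \le\ h_{D'}^{(r)}. \tag{A.1}
$$
The first inequality holds because deleting one more observation $z$ removes only terms $g_{E+z}$, at most one for each $E$. The second holds because $h_{D,I\cup\{i\}}=h_{D',I\cup\{i\}}\le h_{D',I}$.

Choose weights $a_r\propto e^{\varepsilon r}$, for $0\le r\le R$, that sum to one. Then $a_0\le e^{-\varepsilon R}\le\tau$. Put $\sigma_D=\sum_{r=0}^Ra_rh_D^{(r)}$. From (A.1) we obtain
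$$
\sigma_D\le e^\varepsilon\sigma_{D'}+\tau h_D^{(0)},\qquad \sigma_D\le\sigma_{D'}+v_D,\qquad \sigma_D\ge h_D^{(0)}-Rv_D. \tag{A.2}
$$
Let $A$ draw from the sub-probability measure $(1-\xi)\sigma_D$. With the remaining probability, which is at least $\xi$, it outputs a failure symbol.

By the second inequality in (A.2) and symmetry, the failure probabilities on $D$ and $D'$ differ by at most $\xi/R$. Their ratio is therefore at most $1+1/R\le e^\varepsilon$. Together with the first inequality, this proves privacy.

The third inequality gives
$$
\mathbb P\{A\in B\}\ge(1-\xi)\big(\mathbb E\,g_F(B)-\xi\big)\ge\mathbb E\,g_F(B)-2\xi .
$$
Replacing the failure symbol by any fixed fit preserves both conclusions. ∎

### A.2 Proof of Lemma 1

Put $\gamma=(k-1)/(n+k-1)$. Generate each observation by first drawing its component from $w$, and let $c=(c_1,\dots,c_k)$ be the component counts. Write $\mathcal C_n$ for the set of nonnegative integer vectors of length $k$ with sum $n$. By the Dirichlet integral, each $c\in\mathcal C_n$ has probability
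$$
\frac{n!}{\prod_jc_j!}\cdot\frac{(k-1)!\prod_jc_j!}{(n+k-1)!}=\frac1{|\mathcal C_n|}.
$$
Given $c$, the dataset consists of $c_j$ independent draws from each $Q_j$. We also have
$$
|\mathcal C_{n-1}|/|\mathcal C_n|=1-\gamma,\qquad \mathbb P\{c_r=0\}=\gamma .
$$
Given $c_r=0$, the other counts are again uniform, so $T(D)$ has law $\pi_r$. Call $\lambda(T(D))$ the label of $D$. Then
$$
e:=\sum_{r=1}^k\mathbb P\{\text{label }r,\ c_r=0\}=\gamma\sum_{r=1}^k\pi_r(\lambda=r).
$$

For $0\le r\le k$, let $B_r$ be the set of pairs consisting of a seed and a dataset $E$ of size $n-1$ such that
$$
\sum_{j=1}^kQ_j\{z: E+z\text{ is stable with label }r\}>0 .
$$
By (2.2), these sets are disjoint. Let $b_r$ be the probability of $B_r$ when $E$ consists of the first $n-1$ observations. Then $\sum_{r=0}^kb_r\le1$, and
$$
\mathbb P\{\text{stable, label }0\}\le b_0. \tag{A.3}
$$

Now let $r\ge1$. Lowering $c_r$ by one is a bijection from $\{c\in\mathcal C_n:c_r\ge1\}$ onto $\mathcal C_{n-1}$. A dataset with counts $c$ is a dataset with the lowered counts $c'$, plus an independent draw from $Q_r$. Outside $B_r$, this draw almost surely fails to produce a stable dataset with label $r$. Hence
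$$
\mathbb P\{\text{stable, label }r,\ c_r\ge1\}\le\frac1{|\mathcal C_n|}\sum_{c'\in\mathcal C_{n-1}}\mathbb P(B_r\mid c')=(1-\gamma)\,b_r. \tag{A.4}
$$

Let $p=\pi(\lambda\ne0)$. Let $\delta_0$ and $\delta_1$ be the probabilities of being unstable with a zero and a nonzero label, respectively. Inequality (A.3) says that $1-b_0\le p+\delta_0$. Summing (A.4) over $r\ge1$ therefore gives
$$
p-\delta_1-e\ \le\ (1-\gamma)(1-b_0)\ \le\ (1-\gamma)p+\delta_0 .
$$
Thus $\mathbb E_w\Delta_n(T,P_w)=\delta_0+\delta_1\ge\gamma p-e$, as claimed. ∎

### A.3 Proof of Theorem 3.1

We treat both settings together by attaching at most $K$ real *marks* to each fit. For $u\in\mathcal G$ and $1\le j\le k$, we also define a law $Q_{u,j}$.

- In (a), the only mark is the fitted value at $x_0$, and $Q_{u,j}$ is the point mass at $(x_0,u)$.
- In (b), the marks are the split points. Under $Q_{u,j}$ we have $X=u$, with $S\sim F_0$ if $j\le k/2$ and $S\sim F_1$ otherwise.

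For $u_1<\dots<u_k$, every mixture of $Q_{u_1,1},\dots,Q_{u_k,k}$ belongs to $\mathcal P$.

Consider a set $W=\{u_1<\dots<u_k\}\subseteq\mathcal G$ and an index $r$. Draw $D$ as in Lemma 1 from the $k-1$ laws $Q_{u_j,j}$ with $j\ne r$. Let $f_r(W)\in[0,K]$ be the expected number of marks of $T(D)$ that are at most $u_r$. Note that the law of $D$ does not depend on $u_r$. Color $W$ by
$$
\big(\lfloor k^2f_1(W)\rfloor,\dots,\lfloor k^2f_k(W)\rfloor\big).
$$
This uses at most $q$ colors. Lemma 2 yields points
$$
y_0<u_1<y_1<\dots<u_k<y_k
$$
all of whose $k$-subsets have the same color.

Apply Lemma 1 with $Q_j=Q_{u_j,j}$. Let $\lambda$ be the least $r$ such that $(y_{r-1},y_r]$ contains a mark, and set $\lambda=0$ if there is no such $r$.

Replace $u_r$ in $\{u_1,\dots,u_k\}$ by $y_{r-1}$ or by $y_r$, and call the resulting sets $W^-$ and $W^+$. In both sets the new point has position $r$ and the other points keep their positions. Therefore $f_r(W^+)-f_r(W^-)$ is the expected number of marks in $(y_{r-1},y_r]$ under $\pi_r$. The two sets have the same color, so this number is below $k^{-2}$. It follows that
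$$
\sum_{r=1}^k\pi_r(\lambda=r)\le1/k .
$$

A mark in $[u_1,u_k]$ forces $\lambda\ne0$. In (a), this gives $\pi(\lambda\ne0)\ge1-\beta$. In (b), the mass $w_1+\dots+w_{k/2}$ is $\mathrm{Beta}(k/2,k/2)$, with variance $1/(4(k+1))$. By Chebyshev's inequality, it lies outside $[1/4,3/4]$ with probability at most $4/k$. Hence $\pi(\lambda\ne0)\ge1-\beta-4/k$. In both settings, Lemma 1 gives the stated bound.

For fixed $K$, the iterated logarithm of the required size of $\mathcal G$ is $k+O(\log^*k)$. We may therefore take $k=(1-o(1))\log^*N$. For infinite $\mathcal G$, let $k\to\infty$ with $n$ fixed. ∎

### A.4 Proof of Theorem 3.2

All integrals are with respect to $\nu$. Fix $F$ of size $k+1$, and let $p_0,\dots,p_k$ be its leave-one-out densities. Any two of the corresponding inputs differ in one observation, so $\int(p_0-e^\varepsilon p_i)_+\le\tau$. Pointwise,
$$
e^\varepsilon\min_{0\le i\le k}p_i\ \ge\ p_0-\sum_{i=1}^k(p_0-e^\varepsilon p_i)_+ .
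$$
Hence $\int g_F\ge\rho$, and $\int w_D\ge\rho\binom n{k+1}$. In particular, Algorithm 1 is well defined almost surely, and its output has density $w_D/\int w_D$.

Put $V_D=\sum_{E\subseteq D,\ |E|=k}p_E$, so that $\int V_D=\binom nk$. Adding $z$ to $D$ creates one new term $g_{E+z}\le p_E$ for each $E$. Therefore
$$
w_D\ \le\ w_{D+z}\ \le\ w_D+V_D\qquad\text{for every }z\in\mathcal Z. \tag{A.5}
$$

Among the Poisson points with $u\le w_D(t)+V_D(t)$, consider the one with smallest $s$. Its coordinates $(t,u)$ follow $\nu(dt)\,du$ normalized on that region. Our certificate is the event that this point also satisfies $u\le w_D(t)$. On that event, (A.5) shows that the same point is selected for $D$ and for every $D+z$, so $D$ is stable. The certificate fails with probability
$$
\frac{\int V_D}{\int w_D+\int V_D}\ \le\ \frac{\binom nk}{\rho\binom n{k+1}+\binom nk}\ \le\ \frac{\binom nk}{\rho\binom{n+1}{k+1}}=\frac{k+1}{\rho\,(n+1)} .
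$$

Finally,
$$
\mathbb P\{T(D)\in B\mid D\}\le\rho^{-1}\binom n{k+1}^{-1}\sum_F\int_Bg_F .
$$
Bound each $g_F$ by the density obtained on dropping the observation of $F$ with the largest index. The remaining $k$ observations are i.i.d. from $P$, so taking expectations gives $\mathbb P\{T\in B\}\le\rho^{-1}\mathbb P\{A\in B\}$. ∎

### A.5 Proof of Theorem 3.3

(i) For $|F|=n$, define $g_F(B)$ as the probability over the seed that $F$ is stable and $T(F)\in B$. Fix $E$ of size $n-1$ and finitely many points $z$. Partition the fits into sets $B_z$ on which $g_{E+z}$ has the largest density. The mass of $\max_zg_{E+z}$ is
$$
\sum_z\mathbb P\{E+z\text{ is stable and }T(E+z)\in B_z\}.
$$
By (2.2), these events are disjoint, so the sum is at most one. Apply Lemma 3 with $k=n$.

(ii) For a nonempty dataset $E$, let $\pi_E$ be the law of $T$ on $n$ draws from the Bayesian bootstrap of $E$. For $|F|=k$, set $g_F=\min_{z\in F}\pi_{F-z}$. Since $g_{E+z}\le\pi_E$ for all $z$, the hypothesis of Lemma 3 holds.

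Fix $F=\{z_1,\dots,z_k\}$ and $B$. Apply Lemma 1 to the point masses at $z_1,\dots,z_k$, so that $\pi=\pi_F$ and $\pi_r=\pi_{F-z_r}$. For $t\in B$, let $\lambda(t)$ be the first index minimizing the density of $\pi_r$ at $t$. Set $\lambda=0$ outside $B$. Then $\sum_r\pi_r(\lambda=r)=g_F(B)$, and Lemma 1 becomes
$$
g_F(B)\ \ge\ \pi_F(B)-\delta\,\frac{n+k-1}{k-1}.
$$
Averaging over $F\sim P^k$ turns $\pi_F(B)$ into $\mathbb P\{T(D^*)\in B\}$. Lemma 3 completes the proof. ∎
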